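\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\dkl}{D_{\text{KL}}}
\newcommand{\dtv}{D_{\text{TV}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{The Certification Horizon of the Ergodic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ergodic inference treats a Markov chain as converged when its expected log density stops changing, provided that the initial law has at least the entropy of the target. We determine how long the chain must be watched for this conclusion to be approximately true. For Langevin dynamics on smooth $1$-strongly log-concave targets in $\Real^d$, the answer is time $\frac14\log d$, with a sharp leading constant. For shorter times we construct a target, with condition number arbitrarily close to one, and an initial law that meets the entropy condition, such that the expected log density is \emph{exactly} constant over the whole interval while the chain stays at total variation distance $1-o(1)$ from the target. For networks of exact Hamiltonian Monte Carlo layers we obtain the corresponding sharp depth in Wasserstein distance. In both cases the entropy condition halves the horizon.
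\end{abstract}

\section{Introduction}
The trace of the log density is one of the most common tools for judging a Markov chain Monte Carlo (MCMC) run. It is cheap, and it does not need the density of the simulated law. Ergodic inference \citep{zhang2018} makes it the basis of an inference method. The \emph{ergodic loss} of a law $q$ is the absolute change in the expectation of $\log\pi$ caused by one transition that preserves the target $\pi$. Theorem 2 of that paper asserts that zero loss, together with the entropy condition $H(q)\ge H(\pi)$, forces $q=\pi$.

The assertion is false in general. Its argument passes from one transition to the next by substituting the updated law into an identity that was assumed for $q$ alone. The natural repair is to require zero loss at many consecutive transitions, and to restrict attention to strongly log-concave targets, where there are no hidden modes. The question is then how many transitions are needed, and what accuracy they certify.

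We answer this question for Langevin dynamics and exact Hamiltonian Monte Carlo (HMC). Let $\rho$ be the contraction factor of the whole run, so that $\rho=e^{-T}$ for Langevin dynamics of duration $T$. At any fixed condition number above one, our contributions are these.
\begin{itemize}
\item A valid certificate. Zero loss and the entropy condition bound the KL divergence of the initial law by $O(d\rho^2)$, and the squared Wasserstein error of the output by $O(d\rho^4)$. (Section~\ref{sec:principle})
\item A matching lower bound, which is the main result. Both orders are attained whenever $d\rho^4\gtrsim\log d$, even if the loss between \emph{every} two observation times is exactly zero. (Sections~\ref{sec:wall} to~\ref{sec:horizon}, Theorem~\ref{thm:main})
\item A single one-dimensional target for which no finite run gives the exact conclusion $q=\pi$. (Section~\ref{sec:exact})
\item Two comparisons. Without the entropy condition the horizon doubles, and on Gaussian targets it is much shorter than in the worst case. (Section~\ref{sec:horizon})
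\end{itemize}

\section{The Background}

\subsection{Targets and Distances}
Fix $\kappa>1$. Let $\cU_\kappa$ be the class of $C^2$ potentials on $\Real^d$ with $I\preceq\nabla^2U\preceq\kappa I$, and let $\pi\propto e^{-U}$. All initial laws have a density and a finite second moment. We write $H$ for differential entropy and $W_2$ for the quadratic Wasserstein distance. The entropy condition enters through the identity
\begin{equation}\label{eq:kl}
\dkl(q\|\pi)=\Exp_qU-\Exp_\pi U-\bigl(H(q)-H(\pi)\bigr).
\end{equation}

We use four standard inequalities.
\begin{itemize}
\item Pinsker: $\dtv(q,\pi)^2\le\frac12\dkl(q\|\pi)$.
\item Talagrand: $W_2^2(q,\pi)\le2\dkl(q\|\pi)$ for $U\in\cU_\kappa$ \citep{otto2000}.
\item Brascamp--Lieb: $\mathrm{Cov}(\pi)\preceq\Exp_\pi(\nabla^2U)^{-1}$ for $U\in\cU_\kappa$ \citep{brascamp1976}.
\item Gaussian concentration \citep{ledoux2001}: let $S$ be a $1$-Lipschitz function of a standard Gaussian vector, or the supremum of a continuous centred Gaussian process on a compact set with variances at most $1$. Then $\mathrm{Var}\,S\le1$, and each tail of $S-\Exp S$ beyond $u>0$ has probability at most $e^{-u^2/2}$.
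\end{itemize}
If $U\in\cU_\kappa$ is minimised at $0$, integration by parts and convexity give
\begin{equation}\label{eq:moments}
\Exp_\pi|\nabla U|^2\le\kappa d,\quad \Exp_\pi U-U(0)\le d,\quad \Exp_\pi|x|^2\le d,\quad \Exp_\pi|x|^4\le d(d+2).
\end{equation}
Taylor's inequality under an optimal coupling then gives, for every law $\mu$,
\begin{equation}\label{eq:taylor}
\Exp_\mu U-\Exp_\pi U\le\sqrt{\kappa d}\,W_2(\mu,\pi)+\tfrac\kappa2W_2^2(\mu,\pi).
\end{equation}

\subsection{Langevin and Hamiltonian Networks}
We treat two samplers together. Each has a continuous path $(X_t)_{0\le t\le T}$, a set $\cT$ of observation times and a contraction factor $\rho$.
\begin{itemize}
\item[(L)] The diffusion $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,d\beta_t$, where $\beta$ is Brownian motion. Its generator is $\cL=\Delta-\nabla U\cdot\nabla$. Here $\cT=[0,T]$ and $\rho=e^{-T}$.
\item[(H)] A network of $N$ exact HMC layers. Layer $j$ draws a fresh standard Gaussian velocity and follows $\ddot X=-\nabla U(X)$ for a time $\tau_j\in[\tau_-,(2\kappa)^{-1/2}]$, where $\tau_->0$ is fixed. Here $t_j=\tau_1+\dots+\tau_j$, $t_0=0$, $T=t_N$, $\cT=\{t_0,\dots,t_N\}$ and $\rho=\prod_j\cos\tau_j$.
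\end{itemize}
Case (H) is a deep ergodic inference network in the sense of \citet{zhang2018}. Let $q_t$ be the law of $X_t$ when $X_0\sim q$. In case (L), $\dkl(q_T\|\pi)\le\rho^2\dkl(q\|\pi)$ \citep{bakry2014}. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and $\tau_-$ and may change from line to line.

\citet{chen2019} proved that exact HMC contracts at the right order. We need the sharp factor, so we give a variant of their argument.

\begin{proposition}\label{prop:contract}
Two copies driven by the same noise satisfy $|X_t-X'_t|\le|X_0-X_0'|$ for $t\in\cT$, and $|X_T-X_T'|\le\rho|X_0-X_0'|$. In particular, $W_2(q_T,\pi)\le\rho W_2(q,\pi)$.
\end{proposition}
\begin{proof}
Put $z=X-X'$. In case (L), strong convexity gives $\frac{d}{dt}|z|^2\le-2|z|^2$.

In case (H), consider one layer of duration $\tau$. We have $\ddot z=-z-f$ and $\dot z(0)=0$, where $f=M(t)z$ with $0\preceq M(t)\preceq\kappa I$. Hence $\langle f,z\rangle\ge|f|^2/\kappa$, and
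\[z(t)=z(0)\cos t-J(t),\qquad J(t)=\int_0^t\sin(t-s)f(s)\,ds.\]
Let $m=\int_0^\tau\sin(\tau-s)|f|\,ds$ and $Q=\int_0^\tau\sin(\tau-s)|f|^2\,ds$. Then $|J|\le m$ on $[0,\tau]$, and $m^2\le\tau^2Q/2\le Q/(4\kappa)$ by Cauchy--Schwarz. Also
\[\cos\tau\,\langle z(0),J(\tau)\rangle=\int_0^\tau\sin(\tau-s)\frac{\cos\tau}{\cos s}\langle z(s)+J(s),f(s)\rangle\,ds\ge\frac{Q\cos\tau}{\kappa}-m^2.\]
Therefore $|z(\tau)|^2-|z(0)|^2\cos^2\tau\le3m^2-2Q\cos\tau/\kappa\le0$, since $\cos\tau\ge3/4$.
\end{proof}

\section{Certification Principle}\label{sec:principle}

\subsection{Motivation}
Call $\cE_q(t)=\Exp_{q_t}U$, $t\in\cT$, the \emph{energy curve} of $q$. The ergodic loss of the transition from time $s$ to time $t$ is $|\cE_q(t)-\cE_q(s)|$. The strongest evidence that these losses can supply is the following.

\begin{definition} (Plateau)
A law $q$ is a \emph{plateau} if $H(q)\ge H(\pi)$ and $\cE_q$ is constant on $\cT$.
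\end{definition}

A lower bound for plateaus applies to every choice of lags and every weighting of the layer losses.

\subsection{A Valid Certificate}
The upper bound needs only the loss between the two endpoints.

\begin{theorem} (Ergodic Loss Certificate)\label{thm:upper}
Let $U\in\cU_\kappa$, $\kappa\rho^2\le1/4$ and $H(q)\ge H(\pi)$. Put $L=|\cE_q(T)-\cE_q(0)|$. Then
\[\dkl(q\|\pi)\le2L+4\kappa d\rho^2,\qquad W_2^2(q_T,\pi)\le4\rho^2L+8\kappa d\rho^4.\]
In case (L), also $\dkl(q_T\|\pi)\le2\rho^2L+4\kappa d\rho^4$.
\end{theorem}
\begin{proof}
By \eqref{eq:kl}, $K=\dkl(q\|\pi)$ is finite and at most $L+\Exp_{q_T}U-\Exp_\pi U$. Proposition~\ref{prop:contract} and Talagrand's inequality give $W_2^2(q_T,\pi)\le2\rho^2K$. By \eqref{eq:taylor},
\[K\le L+\sqrt{2\kappa d\rho^2K}+\kappa\rho^2K\le L+2\kappa d\rho^2+K/2.\]
This is the first bound. The others follow by contraction.
\end{proof}

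\subsection{Technical Challenges}
A matching example faces two difficulties. First, the energy must look stationary while a strongly contracting chain remains far from its target. Section~\ref{sec:wall} achieves this up to an exponentially small error. Second, the error must be removed exactly. In case (L) this imposes a continuum of constraints on a nonnegative measure. Section~\ref{sec:exact} solves them.

We measure the error as follows. The \emph{dissipation} of a curve $\cE$ is
\[\cD\cE=-\cE'\quad\text{in case (L)},\qquad(\cD\cE)_j=\cE(t_{j-1})-\cE(t_j)\quad\text{in case (H)}.\]
In case (L), curves carry the $C^2[0,T]$ norm and dissipations the $C^1[0,T]$ norm. In case (H), both carry the maximum norm. We fix $\epsilon=\min\{\kappa-1,1/4\}$.

\section{A Gaussian with a Soft Wall}\label{sec:wall}
The target of this section is proportional to a standard Gaussian inside a large off-centre ball, and almost all of its mass lies outside the ball. We start the chain inside the ball, with the Gaussian radial law and a biased direction. Until the chain reaches the wall, its energy evolves exactly as in Gaussian equilibrium. The wall lowers the entropy of the target by enough to pay for the bias.

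\subsection{Definition}
In this section we assume $d\ge3$ and
\begin{equation}\label{eq:range}
d\rho^4\ge C_0\log d,
\end{equation}
where $C_0\ge1$ is sufficiently large in terms of $\kappa$ and $\tau_-$. The constants $c,C$ will not depend on $C_0$. Since $\rho\ge d^{-1/4}$ and $-\log\cos\tau\ge\tau^2/2$, both $T$ and $N$ are at most $C\log d$. Set
\[n=d-2,\quad\delta=10^{-6}\epsilon,\quad w=\delta\rho^2\sqrt n,\quad\vartheta=18\delta\rho,\quad o=\sqrt n\,e_1,\quad R=\sqrt{2n}-4w.\]
By increasing $C_0$ we can make $n$ and $w^2/\log d$ as large as we wish.

Fix a smooth function $\psi$ that vanishes on $(-\infty,0]$, with $0\le\psi''\le\epsilon$ everywhere and $\psi''=\epsilon$ on $[1,\infty)$. On $\Real^n$ define
\[s(z)=|z-o|-R,\qquad B=\{s<0\},\qquad U_0(z)=\tfrac12|z|^2+\psi(s(z)),\qquad\pi_0\propto e^{-U_0}.\]
Outside $B$, the Hessian of $\psi(s(z))$ has the eigenvalue $\psi''(s)$ once and the eigenvalue $\lambda=\psi'(s)/(R+s)\in[0,\epsilon]$ with multiplicity $n-1$. Inside $B$ it is zero, and we put $\lambda=0$. Thus $I\preceq\nabla^2U_0\preceq(1+\epsilon)I$. The derivatives of $U_0$ of orders two to four are bounded by $C$, and its minimiser is $0\in B$.

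Let $\gamma$ be the standard Gaussian law on $\Real^n$. The initial law is
\[q^0=\gamma(\,\cdot\mid\Gamma),\qquad\Gamma=\{z:z_1\ge\vartheta|z|\}.\]
Since $\Gamma$ is a cone, $|z|$ has the same law under $q^0$ and $\gamma$.

\subsection{Mass and Entropy}
\begin{proposition}\label{prop:entropy}
We have $\pi_0(s\le w)\le e^{-w^2}$ and $H(q^0)\ge H(\pi_0)+3$.
\end{proposition}
\begin{proof}
Under $\gamma$, the variable $|z-o|$ has second moment $2n$ and variance at most $1$. So $4w-1\le\Exp_\gamma s\le4w$ and $\Exp_\gamma s^2\le16w^2+1$. As $\psi(s)\le s^2/8$, Jensen's inequality gives $\Exp_\gamma e^{-\psi(s)}\ge e^{-2w^2-1/8}$. For $w\ge2$, Gaussian concentration yields
\[\pi_0(s\le w)\le e^{2w^2+1/8}\gamma(s\le w)\le e^{2w^2+1/8-(3w-1)^2/2}\le e^{-w^2}.\]

If $s>w\ge2$, then $\psi'(s)\ge\epsilon s/2$, so $\lambda\ge\epsilon w/(2(R+w))\ge\epsilon w/(3\sqrt n)$. By the Brascamp--Lieb inequality,
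\[n-\mathrm{tr}\,\mathrm{Cov}(\pi_0)\ge(n-1)\Exp_{\pi_0}\frac{\lambda}{1+\lambda}\ge(n-1)\,\frac45\,\frac{\epsilon w}{3\sqrt n}\,(1-e^{-w^2})\ge\frac{\epsilon w\sqrt n}{5}.\]
The KL divergence from $\pi_0$ to the Gaussian with the same mean and covariance $I$ is nonnegative. Therefore
\[H(\pi_0)\le H(\gamma)+\tfrac12\bigl(\mathrm{tr}\,\mathrm{Cov}(\pi_0)-n\bigr)\le H(\gamma)-\epsilon w\sqrt n/10.\]

Equality of the radial laws gives $H(q^0)=H(\gamma)+\log\gamma(\Gamma)$. The cone contains every $z$ with $z_1\ge4\vartheta\sqrt n$ and $|(z_2,\dots,z_n)|\le2\sqrt n$. These two events are independent, and the second has probability at least $3/4$. Since $\gamma(z_1\ge x)\ge(2\pi)^{-1/2}e^{-x^2-1}$ for $x\ge0$,
\[-\log\gamma(\Gamma)\le16\vartheta^2n+3=5184\,\delta w\sqrt n+3\le\epsilon w\sqrt n/20+3.\]
Hence $H(q^0)-H(\pi_0)\ge\epsilon w\sqrt n/20-3\ge3$.
\end{proof}

\subsection{The Chain Does Not Reach the Wall}
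Let $X$ be the chain for $U_0$ started from $q^0$, and let $\cE^0$ be its energy curve. Let $Z$ be the chain for $|z|^2/2$, with the same starting point and the same noise. By rotation invariance, the conditional law of the process $(|Z_t|)_t$ given $Z_0$ depends only on $|Z_0|$. Thus $(|Z_t|)_t$ has exactly the law that it would have if $Z_0\sim\gamma$.

\begin{proposition}\label{prop:stay}
Put $p=e^{-w^2/4}$. With probability at least $1-p$, we have $X_t=Z_t\in B$ for all $t\in[0,T]$. Moreover, $\|\cD\cE^0\|\le d^C\sqrt p$.
\end{proposition}
\begin{proof}
The Gaussian dynamics are linear, so $Z_t=r(t)Z_0+\xi_t$. Here $r(t)\in[\rho,1]$ is deterministic, and $\xi$ is a centred Gaussian process whose coordinates have variance at most $1$. We claim that, with probability at least $1-p$,
\begin{equation}\label{eq:good}
|Z_0|\ge\sqrt n/2,\qquad\sup_{t\le T}|Z_t|\le\sqrt n+w,\qquad\sup_{t\le T}|\xi_{t,1}|\le w.
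\end{equation}
The first condition fails with probability at most $e^{-(\sqrt n/2-1)^2/2}\le e^{-w^2}$.

For the second we may take $Z_0\sim\gamma$. Split $[0,T]$ into at most $d^C$ intervals of length at most $1/n$, each inside one layer in case (H). Consider an interval that starts at $u$. In case (L), $Z_{u+t}=e^{-t}(Z_u+\tilde\beta_{e^{2t}-1})$ for a Brownian motion $\tilde\beta$, and $e^{2t}-1\le3/n$. In case (H), $|Z_{u+t}|\le|Z_u|+|\dot Z_u|/n$, where $\dot Z_u$ is standard Gaussian. Using Doob's inequality in the first case, we get $\Exp\sup|Z_t|\le\sqrt n+4$ on the interval. The same computation gives $\Exp\sup|\xi_{t,1}|\le5$. By Gaussian concentration and a union bound, the last two conditions fail with probability at most $2d^Ce^{-(w-5)^2/2}$. The claim follows when $w^2/\log d$ is large.

On the event \eqref{eq:good}, $Z_{t,1}\ge\rho\vartheta\sqrt n/2-w=8w$. Consequently
\[|Z_t-o|^2\le(\sqrt n+w)^2-16w\sqrt n+n\le2n-13w\sqrt n<R^2.\]
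So $Z$ stays in $B$, where the two potentials agree, and $X=Z$ by pathwise uniqueness.

Coupling $X$ with a chain started from $\pi_0$, Proposition~\ref{prop:contract} and \eqref{eq:moments} give $\Exp|X_t|^4\le Cd^2$ on $\cT$. Suppose that a function $f$ agrees on $B$ with a radial function $\tilde f$, and that both are bounded in absolute value by $d^C(1+|z|^2)$. By Cauchy--Schwarz,
\[|\Exp f(X_t)-\Exp_\gamma\tilde f|=|\Exp[f(X_t)-\tilde f(Z_t)]|\le d^C\sqrt p,\qquad t\in\cT.\]
In case (H), take $f=U_0$ and $\tilde f=|z|^2/2$. In case (L), the first two derivatives of $\cE^0$ are $\Exp\,\cL U_0(X_t)$ and $\Exp\,\cL^2U_0(X_t)$. The corresponding radial functions are $n-|z|^2$ and $2|z|^2-2n$, and both have mean zero under $\gamma$.
\end{proof}

\section{Exact Cancellation of the Loss}\label{sec:exact}
We now construct a one-dimensional potential for which an open set of dissipations can be realised exactly. A mass $\ell^{-2}$ placed at a large distance $\ell$ carries energy of order one and moves almost deterministically. Its energy curve is set by the shape of the potential at scale $\ell$. We make every shape available at some scale, and use infinitely many scales in turn. Assumption \eqref{eq:range} is not needed in this section.

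\subsection{A Universal Potential}
Choose smooth functions $g_k:\Real\to[0,1]$, $k\ge2$, with compact support in $(1/k,k)$. We require every tail of the sequence to be dense, for locally uniform convergence, among the continuous functions $(0,\infty)\to[0,1]$. To obtain such a sequence, list each member of a countable dense family infinitely often, inserting zeros as needed. Choose scales with
\[\ell_k\ge\max\{k,\|g_k'\|_\infty,\|g_k''\|_\infty\},\qquad\ell_{k+1}\ge k(k+1)\ell_k.\]
Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and
\[\Phi''(x)=1+\epsilon\sum_kg_k(x/\ell_k).\]
The intervals $(\ell_k/k,k\ell_k)$ are disjoint. Hence $\Phi$ is smooth, $1\le\Phi''\le1+\epsilon$, and $\Phi'''$ and $\Phi''''$ are bounded. Let $\pi_\Phi\propto e^{-\Phi}$. In this section $\cE_\nu$ is the energy curve for $\Phi$, extended linearly to finite signed measures $\nu$ with a finite second moment.

\begin{definition} (Profile)
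A \emph{profile} is a $C^1$ function $V$ on $[0,\infty)$ with $V(0)=V'(0)=0$ and $1\le V''\le1+\epsilon$. We require $V''$ to be continuous in case (L), and allow finitely many jumps in case (H). Its \emph{noiseless path} from $x_0>0$ solves $\dot x=-V'(x)$ in case (L). In case (H) it solves $\ddot x=-V'(x)$, with the velocity set to zero at the start of each layer.
\end{definition}
The path stays positive. In case (H), a layer reduces the position by at most a fraction $\kappa\tau_j^2/2\le1/4$.

\begin{proposition}\label{prop:scale}
Let $V$ be a profile with noiseless path $(x_t)$, and let $\nu_\ell=\ell^{-2}\,\mathrm{Unif}[\ell x_0,\ell x_0+1]$. Along some sequence $\ell\to\infty$, the curves $\cE_{\nu_\ell}$ converge in norm to $t\mapsto V(x_t)$.
\end{proposition}
\begin{proof}
Put $\Phi_\ell(y)=\ell^{-2}\Phi(\ell y)$, so that $\Phi_{\ell_k}''=1+\epsilon g_k$ on $(1/k,k)$. Along a subsequence of the $\ell_k$, we have $\Phi_\ell''\to V''$ locally uniformly on $(0,\infty)$ away from the jumps. By bounded convergence, $\Phi_\ell\to V$ and $\Phi_\ell'\to V'$ locally uniformly on $[0,\infty)$.

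Start $X$ uniformly on $[\ell x_0,\ell x_0+1]$ and put $Y=X/\ell$. Then $|Y_0-x_0|\le1/\ell$, and $Y$ follows the dynamics for $\Phi_\ell$ with the Brownian motion, or the fresh velocities, divided by $\ell$. The forces $\Phi_\ell'$ are uniformly Lipschitz and converge to $V'$ uniformly along the noiseless path. Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
\Exp\sup_{t\le T}|Y_t-x_t|^2\to0.
\end{equation}
Since $\cE_{\nu_\ell}(t)=\Exp\,\Phi_\ell(Y_t)$ and $0\le\Phi_\ell(y)\le y^2$, the curves converge uniformly. This settles case (H).

In case (L), the first two derivatives of $\cE_{\nu_\ell}$ are the expectations, at $y=Y_t$, of
\[\ell^{-2}(\cL\Phi)(\ell y)=-\Phi_\ell'(y)^2+O(\ell^{-2}),\qquad
\ell^{-2}(\cL^2\Phi)(\ell y)=2\Phi_\ell''(y)\Phi_\ell'(y)^2+O\Bigl(\frac{1+|y|}{\ell}\Bigr).\]
These functions are $O(1+y^2)$, and they converge uniformly near the range of the noiseless path. By \eqref{eq:gronwall}, their expectations converge uniformly in $t$ to $-V'(x_t)^2$ and $2V''(x_t)V'(x_t)^2$. These are the first two derivatives of $V(x_t)$.
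\end{proof}

\subsection{Realising a Cone of Dissipations}
Let $a=1+\epsilon/2$. Along a noiseless path of $ax^2/2$, the energy is multiplied by
\[A(t)=e^{-2at}\quad\text{in case (L)},\qquad A(t_j)=\prod_{i\le j}\cos^2(\tau_i\sqrt a)\quad\text{in case (H)}.\]
Put $F^*=\cD A>0$. Let $\cC$ be the set of dissipations $F=F^*e^\zeta$ such that
\[\max_t|\zeta'(t)|<\epsilon\quad\text{in case (L)},\qquad|\zeta_{j+1}-\zeta_j|<\epsilon_0:=\epsilon\tau_-^2/6\ \text{ for all }j<N\quad\text{in case (H)}.\]
This set is open and is invariant under multiplication by positive constants.

\begin{proposition}\label{prop:profile}
Every $F\in\cC$ is the dissipation of $t\mapsto V(x_t)$ for some profile $V$ and some noiseless path with $x_0^2\le C\|F\|$.
\end{proposition}
\begin{proof}
\emph{Case (L).} Put $v=\sqrt F$ and $\alpha=a-\zeta'/2\in(1,1+\epsilon)$, so that $v'=-\alpha v$. Define the decreasing path $x_t=v(T)/\alpha(T)+\int_t^Tv$. Set $V''(x_t)=\alpha(t)$, and extend $V''$ continuously by constants on both sides. Then $V'(x_T)=v(T)$ and $\frac{d}{dt}V'(x_t)=-\alpha v=v'$. Hence $V'(x_t)=v(t)=-\dot x_t$, and the dissipation is $v^2=F$. Also $x_0^2\le V'(x_0)^2=F(0)$.

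\emph{Case (H).} Given curvatures $\alpha_1,\dots,\alpha_N\in[1,1+\epsilon]$ and $v_0>0$, put
\[v_j=v_{j-1}\cos(\tau_j\sqrt{\alpha_j}),\qquad y_N=v_N,\qquad y_{j-1}=y_j+(v_{j-1}-v_j)/\alpha_j.\]
Set $V''=\alpha_j$ on $(y_j,y_{j-1})$ and $V''=1$ elsewhere, so that $V'(y_j)=v_j$. A particle released from rest at $y_{j-1}$ has $V'(x)=v_{j-1}\cos(t\sqrt{\alpha_j})$ after time $t\le\tau_j$, and so reaches $y_j$ at time $\tau_j$. The energy lost in layer $j$ is
\[f_j=\frac{v_{j-1}^2\sin^2(\tau_j\sqrt{\alpha_j})}{2\alpha_j}=\frac{v_j^2\tan^2(\tau_j\sqrt{\alpha_j})}{2\alpha_j}.\]
Let $S_j(\alpha)$ and $G_j(\alpha)$ be $\log(\sin^2(\tau_j\sqrt\alpha)/\alpha)$ and $\log(\tan^2(\tau_j\sqrt\alpha)/\alpha)$, each shifted to vanish at $\alpha=a$. Then
\[\log(f_{j+1}/f_j)-\log(F^*_{j+1}/F^*_j)=S_{j+1}(\alpha_{j+1})-G_j(\alpha_j).\]
With $\phi=2\tau_j\sqrt\alpha\le\sqrt2$, differentiation gives
\[\alpha G_j'=\frac{\phi}{\sin\phi}-1\ge\frac{\phi^2}{6},\qquad\alpha S_j'=\frac\phi2\cot\frac\phi2-1\le0,\qquad\alpha(G_j'+2S_j')=\frac{\phi(2+\cos\phi)}{\sin\phi}-3\ge0.\]
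The last bound is the classical Cusa--Huygens inequality. It follows that $|S_j|\le|G_j|/2$. Also $G_j'\ge2\tau_-^2/3$, so the range of $G_j$ on $[1,1+\epsilon]$ contains $[-2\epsilon_0,2\epsilon_0]$.

Take $\alpha_N=a$ and solve backwards
\[G_j(\alpha_j)=S_{j+1}(\alpha_{j+1})-(\zeta_{j+1}-\zeta_j).\]
By induction the right side lies in $[-2\epsilon_0,2\epsilon_0]$, so a solution exists at each step. Now $f_{j+1}/f_j=F_{j+1}/F_j$ for all $j<N$. Choose $v_0$ so that $f_1=F_1$, and start at $x_0=y_0$. Then $f=F$ and $x_0^2\le v_0^2\le CF_1$.
\end{proof}

We pass from approximation to equality by the iteration used to prove the open mapping theorem.

\begin{theorem} (Exact Realisation)\label{thm:exact}
For every $F\in\cC$ and $\eta>0$ there is a positive measure $\nu$ on $\Real$ with $\cD\cE_\nu=F$. It has total mass $|\nu|\le\eta$, a finite second moment, and a density bounded by $|\nu|$.
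\end{theorem}
\begin{proof}
Put $F^{(0)}=F$. Given $F^{(k)}\in\cC$, apply Propositions~\ref{prop:profile} and~\ref{prop:scale} to $F^{(k)}/2\in\cC$. Since $\cC$ is open, a sufficiently large scale gives a measure $\nu^{(k)}$ of mass at most $\eta2^{-k-1}$ such that
\[F^{(k+1)}:=F^{(k)}-\cD\cE_{\nu^{(k)}}\in\cC,\qquad\|F^{(k+1)}\|\le\tfrac23\|F^{(k)}\|.\]
The second moment of $\nu^{(k)}$ is at most $\ell^{-2}(\ell x_0+1)^2\le C\|F^{(k)}\|+\eta2^{-k}$, which is summable. Each $\nu^{(k)}$ is uniform on a unit interval. So $\nu=\sum_k\nu^{(k)}$ has the stated mass, moment and density.

As $\Phi\ge0$, monotone convergence gives $\cE_\nu(t)=\sum_k\cE_{\nu^{(k)}}(t)$, and this is finite at $t=0$. The series $\sum_k\cD\cE_{\nu^{(k)}}$ converges to $F$ in norm. Hence $\cE_\nu(0)-\cE_\nu(t)=\int_0^tF$ in case (L), and $\cE_\nu(0)-\cE_\nu(t_j)=\sum_{i\le j}F_i$ in case (H).
\end{proof}

\subsection{No Finite Run Gives an Exact Certificate}
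\begin{theorem} (Failure at Every Finite Depth)\label{thm:oned}
For the target $\pi_\Phi$ on $\Real$, every sampler of type (L) or (H) has a plateau $q$ with $H(q)>H(\pi_\Phi)$. In particular, $q\ne\pi_\Phi$ and $\Exp_q\Phi>\Exp_{\pi_\Phi}\Phi$.
\end{theorem}
\begin{proof}
Let $V_1=ax^2/2$. Let $V_2\ne V_1$ be a profile whose second derivative is continuous, at least $a$, and equal to $a$ on $[1,\infty)$. The derivative of $V_2'^2/(2a)-V_2$ is $V_2'(V_2''/a-1)\ge0$. Thus $V_2=V_2'^2/(2a)-b$ on $[1,\infty)$, with $b>0$.

Start the two noiseless paths with the same value of $V_i'$, so large that the second path stays in $[1,\infty)$. Their energy curves are $hA$ and $hA-b$ for some $h>0$. For $M>h/b$, the combination
\[(M-1)hA-M(hA-b)=Mb-hA\]
is positive at time $0$ and has dissipation $-hF^*$. Approximate both curves by Proposition~\ref{prop:scale}, form the same combination of measures, and subtract a multiple of $\pi_\Phi$ to make the total mass zero. That multiple tends to zero with the approximation. We obtain a signed measure $\sigma$ of mass zero, with $d\sigma/d\pi_\Phi$ bounded, such that $\cE_\sigma(0)>0$ and $-\cD\cE_\sigma\in\cC$.

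For small $\theta>0$, the measure $q'=\pi_\Phi+\theta\sigma$ is a probability law with $\dkl(q'\|\pi_\Phi)=O(\theta^2)$. By \eqref{eq:kl}, $H(q')-H(\pi_\Phi)=\theta\cE_\sigma(0)-O(\theta^2)>0$. Take $\nu$ from Theorem~\ref{thm:exact} with $F=-\theta\cD\cE_\sigma$, and put $q=(q'+\nu)/(1+|\nu|)$. Its energy curve is constant. The law $\nu/|\nu|$ has density at most $1$, hence nonnegative entropy. By concavity, $H(q)\ge H(q')/(1+|\nu|)$, which exceeds $H(\pi_\Phi)$ when $\eta$ is small. The last assertion follows from \eqref{eq:kl}.
\end{proof}

Thus Theorems 1 and 2 of \citet{zhang2018} both fail, even when their hypothesis is imposed on any prescribed finite number of consecutive transitions.

\section{The Sharp Horizon}\label{sec:horizon}

\subsection{The Lower Bound}
\begin{theorem} (Long Plateaus)\label{thm:main}
Fix $\kappa>1$ and $\tau_->0$. There are $c,C_0>0$ with the following property. For every $d\ge3$ and every sampler of type (L) or (H) with $d\rho^4\ge C_0\log d$, there are a smooth $U\in\cU_\kappa$ on $\Real^d$ and a law $q$ such that:
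\begin{enumerate}
\item $H(q)>H(\pi)$, and $\cE_q$ is exactly constant on $\cT$;
\item $\dtv(q_t,\pi)\ge1-e^{-cd\rho^4}$ and $W_2^2(q_t,\pi)\ge cd\rho^4$ for every $t\in\cT$;
\item $\dkl(q\|\pi)\ge cd\rho^2$ and $\dkl(q_T\|\pi)\ge cd\rho^4$;
\item the law of the trace $(U(X_t))_{t\in\cT}$ is within total variation distance $e^{-cd\rho^4}$ of the law of $(\tilde U(\tilde X_t))_{t\in\cT}$, where $\tilde X$ is the same sampler started in equilibrium for another potential $\tilde U\in\cU_\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the objects of Sections~\ref{sec:wall} and~\ref{sec:exact}, and put $\eta=p^{1/4}$. On $\Real^n\times\Real\times\Real$ define
\[U(z,u,v)=U_0(z)+\tfrac a2u^2+\Phi(v),\qquad q=q^0\otimes\mathcal N\bigl(0,(1-\eta)/a\bigr)\otimes\mu,\]
where $\mu$ is chosen below. Then $U\in\cU_\kappa$, and the three blocks evolve independently.

\emph{Claim 1.} The second block has energy curve $(1-\eta A)/2$. The total energy curve is therefore constant if the third block has dissipation
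\[F=\tfrac\eta2F^*-\cD\cE^0=\tfrac\eta2F^*(1-g),\qquad g=\frac{2\,\cD\cE^0}{\eta F^*}.\]
Since $T,N\le C\log d$, we have $\|1/F^*\|\le d^C$. Proposition~\ref{prop:stay} gives $\|g\|\le d^Ce^{-w^2/16}$. For large $C_0$ this is small enough that $F\in\cC$, with $\zeta=\log(\eta/2)+\log(1-g)$. Take $\nu$ from Theorem~\ref{thm:exact} and set $\mu=(1-|\nu|)\pi_\Phi+\nu$. This law has dissipation $F$.

The density of $\pi_\Phi$ is at most $\sqrt{(1+\epsilon)/(2\pi)}<1$. So $\mu$ has density at most $1$, and $H(\mu)\ge0$. The law $\pi_\Phi$ has variance at most $1$, hence entropy below $2$. The second block loses entropy $-\frac12\log(1-\eta)<1$. Proposition~\ref{prop:entropy} now gives $H(q)>H(\pi)$.

\emph{Claim 2.} By Propositions~\ref{prop:entropy} and~\ref{prop:stay}, $q_t(s<0)\ge1-p$ and $\pi(s\le w)\le p$. Hence $\dtv(q_t,\pi)\ge1-2p$. As $s$ is $1$-Lipschitz, $W_2^2(q_t,\pi)\ge(1-2p)w^2$. Finally, $w^2\ge\delta^2d\rho^4/3$.

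\emph{Claim 3.} Talagrand's inequality and Proposition~\ref{prop:contract} give $\dkl(q_T\|\pi)\ge W_2^2(q_T,\pi)/2$ and $\dkl(q\|\pi)\ge W_2^2(q_T,\pi)/(2\rho^2)$.

\emph{Claim 4.} Let $\tilde U=\frac12|z|^2+\frac a2u^2+\Phi(v)$. Each of the last two blocks starts within total variation distance $\eta$ of its equilibrium. Outside an event of probability $p$, the energy of the first block is $|Z_t|^2/2$ for all $t$, and this process has its Gaussian equilibrium law. The distance in question is at most $p+2\eta$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:main} locate the horizon. In case (L), let $\Delta_d(T)$ be the supremum of $\dtv(q_T,\pi)$ over $U\in\cU_\kappa$ and over plateaus $q$. For every fixed $\kappa>1$, as $d\to\infty$,
\[\Delta_d(T)\to\begin{cases}1&\text{if }T\le\frac14\log d-\frac14\log\log d-\frac14\log C_0,\\[2pt]0&\text{if }T-\frac14\log d\to\infty.\end{cases}\]
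In case (H) with a fixed integration time $\tau$, the least depth at which every plateau satisfies $W_2(q_T,\pi)\le1$ is
\[N=(1+o(1))\frac{\log d}{4\log\sec\tau}.\]
To leading order, checking every intermediate loss is no better than checking the endpoints.

\begin{remark}
Exact cancellation uses a very small mass far in the tails, but Claim 4 concerns typical runs. A diagnostic that sees only the unnormalised log density values of $M$ independent chains distinguishes our example from a converged run with advantage at most $Me^{-cd\rho^4}$. For $T=(\frac14-\theta)\log d$ in case (L), with $0<\theta<\frac14$, constant advantage requires $\exp(\Omega(d^{4\theta}))$ chains.
\end{remark}

\subsection{Comparison with the Loss Alone}
Without the entropy condition, the worst squared error has order $d\rho^2$ instead of $d\rho^4$.

\begin{proposition}\label{prop:noentropy}
If $U\in\cU_\kappa$, $\kappa\rho^2\le1/8$ and $\cE_q(T)=\cE_q(0)$, then $W_2^2(q_T,\pi)\le16d\rho^2$. For the standard Gaussian target, some law with a constant energy curve has $W_2^2(q_T,\pi)\ge d\rho^2/2$.
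\end{proposition}
\begin{proof}
Place the minimiser at $0$. Write $W=W_2(q,\pi)$ and $h=\Exp_qU-\Exp_\pi U$. Strong convexity and \eqref{eq:moments} give $W^2\le2\Exp_q|x|^2+2d\le4h+6d$. Applying \eqref{eq:taylor} to $q_T$ gives $h\le d/2+\kappa\rho^2W^2$. Hence $W^2\le16d$, and Proposition~\ref{prop:contract} gives the upper bound.

For the example, take $q=\mathcal N(m,I/2)$ with $|m|^2=d/2$. Then $\Exp|X_t|^2=d$ for all $t$, and $q_T$ has mean $\rho m$.
\end{proof}

\subsection{Comparison with Gaussian Targets}
On Gaussian targets the intermediate losses do help.

\begin{proposition}\label{prop:gauss}
Let $U\in\cU_\kappa$ be quadratic and let $q$ be a plateau. In case (L) with any $T>0$, we have $q=\pi$. In case (H) with all $\tau_j=\tau$, we have $\dkl(q\|\pi)\le d/(2\sinh^2(N\tau))$.
\end{proposition}
\begin{proof}
We may take $U=\frac12\sum_ia_ix_i^2$. Put $u_i=(a_i\Exp_qx_i^2-1)/2\ge-1/2$ and $h=\sum_iu_i$. By \eqref{eq:kl}, $\dkl(q\|\pi)\le h$.

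In case (L), $\sum_iu_ie^{-2a_it}=h$ on $[0,T]$, and hence for all $t$ by analyticity. Letting $t\to\infty$ gives $h=0$.

In case (H), $\sum_iu_i\lambda_i^j=h$ for $0\le j\le N$, where $\lambda_i=\cos^2(\tau\sqrt{a_i})\le\cos^2\tau$. Let $P(\lambda)=\mathsf T_N(2\lambda\sec^2\tau-1)$, where $\mathsf T_N$ is the Chebyshev polynomial. Then $|P(\lambda_i)|\le1$, and $P(1)\ge\cosh(2N\tau)$ because $\sec\tau\ge\cosh\tau$. Thus $hP(1)=\sum_iu_iP(\lambda_i)\le\sum_i|u_i|\le h+d$, which gives the bound.
\end{proof}

\subsection{Comparison Overview}
The table gives the horizon after which zero losses guarantee $W_2(q_T,\pi)\le1$, to leading order as $d\to\infty$ with $\kappa$ and $\tau$ fixed.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Targets & Entropy condition & Langevin time & HMC depth\\\hline
$\cU_\kappa$ & No & $\frac12\log d$ & $\log d/(2\log\sec\tau)$\\\hline
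$\cU_\kappa$ & Yes & $\frac14\log d$ & $\log d/(4\log\sec\tau)$\\\hline
Gaussian & Yes & any $T>0$ & at most $\log d/(2\tau)$\\\hline
\end{tabular}
\end{center}
At $\tau=(2\kappa)^{-1/2}$, the depth is $\Theta(\kappa\log d)$ in the second row and $O(\sqrt\kappa\log d)$ in the third. For Langevin dynamics, an arbitrarily small uniform perturbation of the Hessian can move the horizon from zero to $\frac14\log d$.

\section{Related Works}
The ergodic loss and its entropy condition are those of \citet{zhang2018}. \citet{zhanglobato} train MCMC layers on the expected log density under a constraint on the initial entropy, and \citet{campbell2021} develop this approach for tuning HMC. Our results concern the use of the loss as evidence of convergence, and do not dispute the experiments in those papers. The use of cross entropy together with an entropy assumption to bound total variation, through \eqref{eq:kl}, also appears in the verification of random circuit sampling \citep{bouland2018}. There the cross entropy is compared with its ideal value. Here $\Exp_\pi U$ is unknown and has to be inferred from the run.

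That diagnostics can fail is well known \citep{cowles1996}. \citet{asmussen1992} rule out detecting stationarity uniformly over countable-state chains, and \citet{bhatnagar2011} prove computational hardness. The closest recent result is that of \citet{smola2026}. For any finite checklist of functions from the Hilbert space of a bounded characteristic kernel, he constructs an ergodic chain that passes the checklist without being stationary. He also bounds the undetected discrepancy under assumptions on the initial error. In Theorem~\ref{thm:main} the sampler is a prescribed standard one, the target is strongly log-concave, the entropy condition holds, and the undetected total variation error tends to one. The duration of the failure also has a matching upper bound.

Cutoff for diffusions with convex potentials is proved by \citet{salez2025}. That work concerns the distance to equilibrium itself, whereas our horizon concerns what a constant energy curve implies about it. Theorem~\ref{thm:exact} produces energy curves that need not be analytic in time. A related phenomenon is that the Ornstein--Uhlenbeck semigroup, which is analytic on $L^2$, is not analytic on $L^1$ \citep{davies1986}. Prescribed convergence curves are familiar in numerical linear algebra \citep{greenbaum1996}, as is the Chebyshev argument in Proposition~\ref{prop:gauss}.

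\section{Summary}
Under the entropy condition, zero ergodic loss certifies a squared Wasserstein error of order $d\rho^4$ on smooth strongly log-concave targets. This order cannot be improved while $d\rho^4\gtrsim\log d$, however many losses are checked, and no finite run certifies exact convergence. We have not optimised the constants in the construction, which takes effect only in very high dimension. Three matters remain open: the window of order $\log\log d$ between our bounds, a matching total variation upper bound for HMC, and the extension to Metropolis-adjusted layers.

\end{document}
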